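# A Sharp Threshold for the Sufficient Descent Property of Conjugate Gradient Methods on Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjugate gradient (CG) direction $d_k=-g_k+\beta_kd_{k-1}$ has sufficient descent with constant $c$ if $g_k^Td_k\le -c\|g_k\|^2$. We show that $c=1/2$ is a sharp threshold for nonsmooth minimization under the weak Wolfe–Powell line search, with null steps admitted. For $0<c\le1/2$, a modified Fletcher–Reeves formula has this property independently of the line search, and it yields a Clarke stationary cluster point on every locally Lipschitz function with a bounded initial level set. For $c>1/2$, every choice of $\beta_k$ fails on one convex function of two variables, from an open set of starting points. We then consider any nondegenerate maximum of $m$ smooth functions on $\mathbb R^n$, where $2\le m\le n$ and $g_k$ is the gradient of an active piece. The optimal worst-case number of line searches needed to reach accuracy $\varepsilon$ from near the minimizer is polylogarithmic for $c<1/2$, of exact order $\varepsilon^{-1/2}$ for $c=1/2$, and infinite for $c>1/2$.

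## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with Clarke subdifferential $\partial f$ [1]. We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
and call $x$ *stationary* if $0\in\partial f(x)$. By a CG method we mean any iteration
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{2}$$
where $g_k\in\partial f(x_k)$ and the real numbers $\beta_k$ are chosen by an arbitrary rule. The iteration stops if $g_k=0$.

Given $0<\delta<\sigma<1$, the weak Wolfe–Powell (WWP) line search returns $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$ such that
$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{4}$$
We admit the *null step* $\alpha_k=0$ because, at a kink, $g_k^Td_k<0$ does not make $d_k$ a descent direction.

Since the work of Gilbert and Nocedal [2], a central aim in designing $\beta_k$ has been the sufficient descent condition
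$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k,\qquad 0<c\le1.\tag{5}$$
The formula of Hager and Zhang [3] achieves $c=7/8$, and the basic formula of Dai and Kou [4] achieves $c=3/4$. Building on [5, 6], Wu, Zhu and Yin [7] proposed the hybrid parameter
$$\beta_k^{\rm hHPR}=\min\left\{|\beta_k^{\rm HS}|,\ \frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}\right\},\qquad\gamma>2,$$
where $\beta_k^{\rm HS}$ is the Hestenes–Stiefel parameter and $\theta_k$ is the angle between $g_k$ and $g_{k-1}$. It satisfies
$$0\le\beta_k\le\frac{2\|g_k\|^2}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|},\tag{6}$$
which gives (5) with $c=1-2/\gamma$ for any line search. They proved convergence under the WWP rule when the gradient is Lipschitz and the level set is bounded. In such analyses, every positive $c$ serves equally well.

The applications that motivate [7], such as image restoration, compressed sensing and neural networks, are often nonsmooth. A method that needs only the WWP rule can be run on them unchanged. Indeed, the experiments in [7] use a bisection search designed for convex-composite functions [8]. This leads us to ask whether sufficient descent is compatible with convergence when $f$ has kinks, and at what cost.

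Lewis and Overton [9] observed that BFGS with WWP steps works well on nonsmooth problems. Asl and Overton [10] proved that the gradient method with such steps can jam at a kink; see [11] for memoryless BFGS. Their theorem is the closest predecessor of our negative results. On the positive side, conjugate subgradient methods go back to Wolfe [12] and Lemaréchal [13]. Bethke, Griewank and Walther [14] gave a semismooth version whose limit, when it exists, is stationary. Methods based on Goldstein subgradients have global complexity bounds [15] and nearly linear local rates [16, 17], and bundle methods can converge linearly on piecewise smooth convex functions [18]. To our knowledge, the role of the constant $c$ in this setting has not been studied.

We first prove that a CG method satisfying (5) can be globally convergent on all locally Lipschitz functions with bounded level sets **if and only if $c\le1/2$** (Corollary 1).

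We then consider any nondegenerate maximum of $m$ smooth functions with $2\le m\le n$ (Assumption 2). Let $T(\varepsilon)$ be the number of iterations needed to reach $f-\min f\le\varepsilon$, in the worst case over WWP steps and over starting points near the minimizer. Theorems 2 and 3 give the following bounds as $\varepsilon\to0$.

| Descent constant | Every CG method satisfying (5) | Algorithm 1 |
|---|---|---|
| $0<c<1/2$ | $\Omega(\log(1/\varepsilon))$ | $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ |
| $c=1/2$ | $\Omega(\varepsilon^{-1/2})$ | $O(\varepsilon^{-1/2})$ |
| $c>1/2$ | $T(\varepsilon)=\infty$ | not applicable |

The lower bounds allow negative $\beta_k$, restarts and full knowledge of $f$. Algorithm 1 uses no constant of the problem. For $m=2$, the failure in the last row occurs for every line search satisfying (3), from an open set of starting points. For $m\ge3$, we prove that row using null steps from a kink. It applies to the formulas of [3, 4] and to hHPR with $\gamma>4$. Proposition 1 shows that hHPR fails on a nonsmooth convex function for every $\gamma>2$.

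The threshold comes from a familiar identity (see, e.g., [19]):
$$\|d_k\|^2-\beta_k^2\|d_{k-1}\|^2=-2g_k^Td_k-\|g_k\|^2\ge(2c-1)\|g_k\|^2.\tag{7}$$
A direction that crosses a kink rebounds like a billiard ball. For $c<1/2$ the rebound may be inelastic, so the direction can align quickly with the kink. For $c=1/2$ it is at least elastic, and alignment is slow. For $c>1/2$ the component across the kink is amplified.

Several ideas in the proofs are borrowed. We view $d_k$ as an aggregate of subgradients, as in [12, 13], and the damping in our denominator follows [6, 7]. Geometric reduction of the component across the kink also drives the method of Davis and Jiang [16]. Lemmas 5 and 6 are in the spirit of the perceptron cycling theorem [20], and Lemma 7 contains a perturbed form of Sinai's bound on collisions in a polyhedral angle [21]. We prove the versions that we need.

Section 2 presents the algorithm and Section 3 proves its global convergence. Sections 4 and 5 establish the lower and upper bounds.

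## 2. The Algorithm

Fix $\mu\in(1,2]$ and write $a_+=\max\{a,0\}$. For $r,\nu\ge1$, the *cycle* $\mathcal C(N,r,\nu)$ consists of $N$ iterations of (2) with WWP steps. It starts from the current point, and we number its iterations from $1$. Set $d_1=-g_1$ and $h_1=\|g_1\|^2/\nu$. For $k\ge2$, set
$$\bar h_k=\frac{h_{k-1}}r,\qquad
\beta_k=\frac{\|g_k\|^2+(-g_k^Td_{k-1}-\bar h_k)_+}{\bar h_k+\mu\,(g_k^Td_{k-1})_+},\qquad h_k=\beta_k\bar h_k.\tag{8}$$
If $r=\nu=1$, $f$ is smooth and the line search is exact, then $h_k=\|g_k\|^2$ and (8) is the Fletcher–Reeves formula.

**Algorithm 1.**

- *Step 0.* Choose a starting point, a subgradient there, and $\mu\in(1,2]$. Set $t:=1$.
- *Step 1 (one round).* Run $\mathcal C(t,1,1)$. If $\mu<2$, then run $\mathcal C(t\omega_t^2,\,1+1/\omega_t,\,1)$, where $\omega_t=\lceil\sqrt{\log(t+2)}\,\rceil$. If $\mu=2$, then run $\mathcal C(2^j,1,2^j)$ for $j=1,\dots,t$.
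- *Step 2.* If this round lowered $f$ by less than $4^{-t}$, set $t:=t+1$. Go to Step 1.

The rounds with a given value of $t$ form *stage $t$*. Algorithm 1 is a CG method in the sense of (2), with $\beta_k=0$ at the start of each cycle.

**Lemma 1.** *For any stepsizes, the directions given by (8) satisfy (5) with $c=1-1/\mu$. If $f$ is bounded below and $g_k^Td_k<0$, then a WWP step exists.*

*Proof.* By induction, $h_k$ and $\beta_k$ are positive. If $g_k^Td_{k-1}\le0$, then $g_k^Td_k\le-\|g_k\|^2$. Otherwise the numerator in (8) equals $\|g_k\|^2$, so $\beta_kg_k^Td_{k-1}\le\|g_k\|^2/\mu$. This proves (5).

The function $\alpha\mapsto f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ attains its minimum over $[0,\infty)$ at some $\alpha_k$, which satisfies (3). By minimality, the Clarke directional derivative $\max\{g^Td_k:g\in\partial f(x_{k+1})\}$ is at least $\delta g_k^Td_k$. Any maximizing $g$ satisfies (4). ∎

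As $\mu$ ranges over $(1,2]$, the constant $c$ ranges over $(0,1/2]$.

## 3. Convergence

**Assumption 1.** The function $f$ is locally Lipschitz, and its level set $\{x:f(x)\le f(x_1)\}$ at the starting point is bounded.

Let $G$ bound the subgradients on this set. Within a cycle, put $p_0=0$, $\Lambda_0=0$ and
$$\lambda_k=1/h_k,\qquad p_k=\lambda_kd_k,\qquad\Lambda_k=r\Lambda_{k-1}+\lambda_k,$$
$$A_k=-g_k^Tp_k,\qquad B_k=-rg_k^Tp_{k-1},\qquad\Delta_k=f(x_k)-f(x_{k+1}).$$
Then
$$p_k=rp_{k-1}-\lambda_kg_k=-\sum_{j\le k}r^{k-j}\lambda_jg_j,\qquad A_k-B_k=\lambda_k\|g_k\|^2.\tag{9}$$
In particular, $-p_k/\Lambda_k$ is a convex combination of $g_1,\dots,g_k$.

We have $A_1=\nu$. For $k\ge2$ we have $B_k=-g_k^Td_{k-1}/\bar h_k$, and (8) gives
$$\begin{array}{lll}
B_k\le0:&\lambda_k\|g_k\|^2=1+\mu|B_k|,&A_k=1+(\mu-1)|B_k|;\\[2pt]
0<B_k\le1:&\lambda_k\|g_k\|^2=1,&A_k=1+B_k;\\[2pt]
B_k>1:&\lambda_k\|g_k\|^2+\dfrac{\lambda_k(B_k-1)}{r\lambda_{k-1}}=1,\quad&B_k<A_k\le1+B_k.
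\end{array}\tag{10}$$
Thus $A_k\ge1$ always. Write $\sigma'=(1+\sigma)/2$.

**Lemma 2.** *Under Assumption 1, every cycle satisfies*
$$\|p_k\|^2=r^2\|p_{k-1}\|^2+\lambda_k(A_k+B_k),\qquad \|x_{k+1}-x_k\|\le\|p_k\|\Delta_k/\delta.\tag{11}$$
*If $r=1$, then*
$$\lambda_k(A_k+B_k)\le3\lambda_k+2\lambda_{k-1}\ \ (k\ge2),\qquad\|p_k\|^2\le(\nu-1)\lambda_1+5\Lambda_k.\tag{12}$$
*If $r\sigma\le\sigma'$, then every interval $I=\{l+1,\dots,l'\}$ of indices satisfies*
$$(1-\sigma')\sum_{k\in I}A_k\le A_{l+1}+G^2\sum_{k\in I}\lambda_k.\tag{13}$$
*Finally, every $L$-Lipschitz map $v:\mathbb R^n\to\mathbb R^n$ satisfies*
$$\sum_{j\le k}r^{k-j}\lambda_jg_j^Tv(x_j)\le\|p_k\|\,\|v(x_k)\|+\frac L\delta\sum_{j<k}r^{k-j}\|p_j\|^2\Delta_j.\tag{14}$$

*Proof.* The identity in (11) follows from (9). By (3), $\Delta_k\ge\delta A_k\|x_{k+1}-x_k\|/\|p_k\|$, and $A_k\ge1$ gives the inequality in (11).

In the first two cases of (10), $A_k+B_k\le3$ because $\mu\le2$. In the third case, $A_k+B_k\le3+2(B_k-1)$ and $\lambda_k(B_k-1)\le r\lambda_{k-1}$. This proves the first part of (12). The second follows by summation from $\|p_1\|^2=\nu\lambda_1$.

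By (4), $B_k\le r\sigma A_{k-1}$. If $r\sigma\le\sigma'$, this gives $A_k-\sigma'A_{k-1}\le G^2\lambda_k$, and summing over $l+2\le k\le l'$ yields (13).

By (9) and summation by parts, the left side of (14) equals
$$-p_k^Tv(x_k)+\sum_{j<k}r^{k-j}p_j^T\big(v(x_{j+1})-v(x_j)\big).$$
Now apply (11). ∎

**Theorem 1.** *Let Assumption 1 hold, let $1<\mu\le2$, and suppose that no $g_k$ vanishes. The following statements hold for any WWP steps.*

*(i) In Algorithm 1, every cluster point of the starting points of the rounds is stationary.*

*(ii) The method $\mathcal C(\infty,1,1)$, which never restarts, has a stationary cluster point.*

*In both cases, $f(x_k)\to\min f$ if $f$ is convex.*

*Proof.* In a cycle with $r=\nu=1$, relations (12) and (13) give
$$\|p_k\|^2\le5\Lambda_k,\qquad G^2\Lambda_k\ge(1-\sigma')k-1.$$

(i) Every stage is finite because $f$ is bounded below, so $t\to\infty$. Fix $M>0$ and consider the first cycle of a late round. Let $z$ be its starting point and $D$ its total decrease. Let $K$ be its first index with $\Lambda_K\ge M$, which exists for large $t$.

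By (11), $\|x_j-z\|\le\sqrt{5M}\,D/\delta$ for $j\le K$. The convex combination $-p_K/\Lambda_K$ of $g_1,\dots,g_K$ has norm at most $\sqrt{5/M}$. Along a subsequence of rounds with $z\to\bar z$, we have $D\to0$. Since $\partial f$ is upper semicontinuous with compact convex values, $\operatorname{dist}(0,\partial f(\bar z))\le\sqrt{5/M}$. Now let $M\to\infty$.

(ii) Suppose that the compact set $X$ of cluster points contains no stationary point. For each $y\in X$, separation and upper semicontinuity give a vector $v_y$ such that $g^Tv_y\ge1$ for all subgradients $g$ at points near $y$. A partition of unity produces a bounded Lipschitz field $v$ with $g_k^Tv(x_k)\ge1$ for all large $k$. By (14), there is a constant $C$ with
$$\Lambda_k\le C\Big(1+\sqrt{\Lambda_k}+\sum_{j<k}\Lambda_j\Delta_j\Big).$$
Since $\Lambda_k\uparrow\infty$ and $\sum_j\Delta_j<\infty$, Kronecker's lemma shows that the right side is $o(\Lambda_k)$. This is a contradiction.

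The last assertion follows because $f(x_k)$ is nonincreasing. ∎

## 4. Lower Bounds

We now impose the standard nondegeneracy conditions for minimax problems; compare the strong $C^2$ max functions of [17].

**Assumption 2.** The function $f$ is locally Lipschitz, has bounded level sets, and has a unique minimizer. We take this minimizer to be $0$, with $f(0)=0$. Moreover:

(i) Near $0$, $f=\max_{1\le i\le m}f_i$, where $2\le m\le n$, $f_i\in C^2$ and $f_i(0)=0$.

(ii) The vectors $a_i=\nabla f_i(0)$ are affinely independent, and $\sum_iy_ia_i=0$ for some $y_i>0$ with $\sum_iy_i=1$.

(iii) $\liminf_{x\to0}f(x)/\|x\|^2>0$.

(iv) Near $0$, the method receives $g_k=\nabla f_{i_k}(x_k)$ for some active index $i_k$.

Condition (iv) is automatic at points of differentiability, and the maximizer in the proof of Lemma 1 can be chosen to satisfy it. The restriction $2\le m\le n$ excludes only smooth minimizers ($m=1$) and vertices ($m=n+1$). The simplest example is the convex function
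$$f(x)=|x^{(1)}|+\tfrac12(x^{(2)})^2,\qquad x\in\mathbb R^2.\tag{15}$$

Fix $f_0>0$. For a given method, let $T(\varepsilon)$ be the supremum of $\inf\{k:f(x_k)\le\varepsilon\}$ over all starting points with $f(x_1)\le f_0$ and all WWP steps.

From now on, $C$ denotes a positive constant that may change from line to line. It depends only on $f$, $\delta$, $\sigma$ and $c$ (or $\mu$). The same holds for the fixed positive constants $C_i$ and $\kappa_i$.

Put $V=\operatorname{span}\{a_i\}$ and $U=V^\perp$, with orthogonal projectors $P_V$ and $P_U$. By (ii), every linear relation among the $a_i$ is a multiple of $y$. Hence any $m-1$ of them are linearly independent, each $a_i$ is nonzero, and $U\ne\{0\}$. Since all $y_i$ are positive, we also have
$$\max_ia_i^Tw\ge\|P_Vw\|/C\qquad\text{for all }w.\tag{16}$$

**Lemma 3.** *Under Assumption 2, if $f(x)$ is small enough and $i$ is active at $x$, then*
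$$\|x\|^2\le Cf(x),\qquad\|P_Vx\|\le Cf(x),\qquad\nabla f_i(x)^T(x+P_Vx)\ge f(x).$$
*In particular, such a point is stationary only if $x=0$.*

*Proof.* Small level sets shrink to $\{0\}$, so (iii) gives the first inequality. The second follows from (16) and $f(x)\ge\max_ja_j^Tx-C\|x\|^2$. Since $a_i^TP_Vx=a_i^Tx$, Taylor's formula gives
$$\nabla f_i(x)^T(x+P_Vx)=2a_i^Tx+x^T\nabla^2f_i(0)x+o(\|x\|^2)+O(\|x\|\,\|P_Vx\|)=2f(x)+o(f(x)).$$
The last claim holds because $\partial f(x)$ is the convex hull of the active gradients. ∎

On $U$ we have $f(x)=O(\|x\|^2)$. Hence there is $C_0$ such that the open set
$$S_\eta=\{x:\ \|P_Ux\|>\eta,\ f(x)<C_0\eta^2\}$$
is nonempty for all small $\eta>0$.

**Theorem 2.** *Let Assumption 2 hold, and consider any CG method satisfying (5). For small $\eta$, any $x_1\in S_\eta$ and any stepsizes satisfying (3), the following statements hold.*

*(i) $f(x_k)\ge\eta^2/C$ for all $k\le\log(1/\eta)/C$.*

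*(ii) If $c\ge1/2$, then $f(x_k)\ge\eta^2/C$ for all $k\le1/(C\eta)$.*

*(iii) If $c>1/2$ and $m=2$, then $x_k$ converges to a nonstationary point.*

*If $c>1/2$ and $m\ge3$, there are starting points $x_1\ne0$, arbitrarily near $0$, from which all WWP steps can be taken null. Consequently, $T(\varepsilon)=\Omega(\log(1/\varepsilon))$ for every $c$, $T(\varepsilon)=\Omega(\varepsilon^{-1/2})$ for $c=1/2$, and $T(\varepsilon)=\infty$ for $c>1/2$ and small $\varepsilon$.*

*Proof.* Put $w_k=d_k/\|d_k\|$, $\hat g_k=g_k/\|g_k\|$ and $\tau_k=\|g_k\|/\|d_k\|$. Let $\phi_k=-\hat g_k^Tw_k$, so that (5) reads $\phi_k\ge c\tau_k$. With $\rho_1=0$ and $\rho_k=\beta_k\|d_{k-1}\|/\|d_k\|$, we have
$$w_k=\rho_kw_{k-1}-\tau_k\hat g_k,\qquad\rho_k^2=1-2\tau_k\phi_k+\tau_k^2\le1-(2-1/c)\tau_k\phi_k.\tag{17}$$
Since $f(x_k)\le C_0\eta^2$, Lemma 3 gives $g_k=a_{i_k}+O(\eta)$. Thus $\|P_U\hat g_k\|\le C_1\eta$, and
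$$\|P_Uw_k\|\le|\rho_k|\,\|P_Uw_{k-1}\|+C_1\eta\tau_k.\tag{18}$$

*Parts (i) and (ii).* We always have $\tau_k\le1/c$ and $|\rho_k|\le1+1/c$, so $\|P_Uw_k\|\le C_1\eta(1+1/c)^k$. If $c\ge1/2$, then $|\rho_k|\le1$, so $\|P_Uw_k\|\le2C_1\eta k$.

In both cases, $\|P_Uw_k\|\le1/2$ in the stated range of $k$, provided that its constant is large enough. In that range, Lemma 3 gives
$$\|P_U(x_{k+1}-x_k)\|\le\|P_V(x_{k+1}-x_k)\|=O(\eta^2).$$
After enlarging the constant again, we obtain $\|P_Ux_k\|\ge\eta/2$ throughout the range. Quadratic growth gives $f(x_k)\ge\eta^2/C$.

*An invariant for $c>1/2$.* Suppose that $|\hat g_k^Tw_{k-1}|\ge\vartheta$ for a constant $\vartheta\in(0,1]$. By (17) and $\tau_k\le2\phi_k$,
$$|\rho_k|\vartheta\le|\tau_k-\phi_k|\le\phi_k,\qquad1-|\rho_k|\le\tau_k\le2\phi_k.$$
Hence $\phi_k\ge\vartheta/3$. By (17) again, $|\rho_k|\le1-\vartheta'\tau_k$, where $\vartheta'=(2-1/c)\vartheta/6$. By (18), the bound
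$$\|P_Uw_k\|\le C_1\eta/\vartheta'\tag{19}$$
therefore passes from $k-1$ to $k$. It holds for $k=1$, and its right side is at most $1/2$ for small $\eta$.

*Part (iii).* If $m=2$, then $V$ is a line containing $a_1$ and $a_2$. For small $\eta$, the bound $\|P_Uw_{k-1}\|\le1/2$ implies $|\hat g_k^Tw_{k-1}|\ge1/2$. By induction with $\vartheta=1/2$, both (19) and $\phi_k\ge1/6$ hold for all $k$. Condition (3) now gives
$$\sum_k\|x_{k+1}-x_k\|\le Cf(x_1)=O(\eta^2).$$
So $x_k$ converges to a point $\bar x$ with $\|P_U\bar x\|\ge\eta/2$. This point is nonstationary by Lemma 3.

*The case $m\ge3$.* By the implicit function theorem, $\{f_1=\dots=f_m\}$ is a manifold of dimension $n-m+1\ge1$ near $0$. Take $x_1\ne0$ on it, close to $0$, and define $\eta$ by $f(x_1)=C_0\eta^2$. Set $\alpha_k=0$, and let $g_{k+1}$ maximize $\nabla f_i(x_1)^Td_k$ over $i$. If $\|P_Uw_k\|\le1/2$, then (16) gives $\hat g_{k+1}^Tw_k\ge\vartheta$ for a fixed $\vartheta>0$. Thus (3) and (4) hold and (19) persists, so the construction continues forever.

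For the two finite bounds on $T(\varepsilon)$, take $\eta$ to be a suitable multiple of $\sqrt\varepsilon$. For $c>1/2$, fix one of the runs above and take $\varepsilon<\lim_kf(x_k)$. ∎

Lemma 1, Theorem 1 and Theorem 2(iii), applied to (15), give the threshold.

**Corollary 1.** *Let $0<c\le1$. The following statements are equivalent.*

*(a) $c\le1/2$.*

*(b) Some CG method satisfies (5) and, under Assumption 1 and for all WWP steps, either stops at a stationary point or has a stationary cluster point.*

The descent constant established in [7] is at most $1/2$ when $2<\gamma\le4$. This range contains the value $\gamma=3$ used in the experiments there, and it needs a separate argument.

**Proposition 1.** *Let $f$ be given by (15), with subgradients as in Assumption 2(iv). Let $\beta_k$ satisfy (6) with $\gamma>2$, and use any WWP steps. If $\eta$ is small enough, $|x_1^{(2)}|>\eta$ and $f(x_1)<2\eta^2$, then $x_k$ converges to a nonstationary point.*

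*Proof.* Write $g_k=(\varsigma_k,x_k^{(2)})$ and $d_k=(-\varsigma_k\pi_k,\chi_k)$, where $\varsigma_k=\pm1$ and $|x_k^{(2)}|\le2\eta$. Put $\zeta=(\gamma-2)/16$ and $K=2(1+\zeta)/\zeta$. We claim that
$$1/4\le\pi_k\le1,\qquad|\chi_k|\le K\eta(1+\pi_k).$$
This holds for $k=1$. Assume it for $k-1$, and write $\pi=\pi_{k-1}$.

If $\varsigma_k=\varsigma_{k-1}$, then (4) reads $-\pi\ge-\sigma\pi+O(\eta^2)$, which is false for small $\eta$. So the sign changes, and
$$\pi_k=1-\beta_k\pi,\qquad0\le\beta_k\le\frac{2+O(\eta^2)}{1+\gamma\pi}.$$
This gives $1/4\le\pi_k\le1$. Since $1+\gamma\pi\ge1+2\pi+4\zeta$, it also gives $\beta_k(1+2\pi+2\zeta)\le2$ for small $\eta$. Therefore $(1+\zeta)\beta_k(1+\pi)\le1+\pi_k$, and
$$|\chi_k|\le2\eta+\beta_k|\chi_{k-1}|\le2\eta+\frac{K\eta(1+\pi_k)}{1+\zeta}\le K\eta(1+\pi_k).$$

The claim implies $-g_k^Td_k\ge1/8$ and $\|d_k\|\le2$. By (3), the path has length at most $32\eta^2/\delta<\eta/2$. Its limit is therefore nonzero. ∎

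## 5. Rates of Convergence

Assumption 2 holds throughout this section. Consider a cycle with $r\le\min\{2,\sigma'/\sigma\}$ that starts at a point $z$, where $\eta=\sqrt{f(z)}>0$ is small. We shall show that a suitable cycle removes a fixed fraction of $f(z)$.

Put $b_i=\nabla f_i(z)$, and let $P$ be the orthogonal projector onto $\operatorname{span}\{b_i-b_j\}$. Define
$$q_k=Pp_k,\qquad u_k=p_k-q_k,\qquad\xi_k=(-b_i^Tp_k)_{i=1}^m.$$
Thus $q_k$ is the component of $p_k$ across the kink and $u_k$ is the component along it. We write $|\xi|$ for the maximum norm, $\xi[i]$ for a coordinate and $\xi[J]$ for a subvector. Let $\Gamma=(a_i^Ta_j)$, with columns $\Gamma_i$. Every proper principal submatrix $\Gamma_{JJ}$ is positive definite.

The vector $\bar b=b_i-Pb_i$ does not depend on $i$, and $\|\bar b\|\le\|\sum_iy_ib_i\|\le C\eta$. By Lemma 3, $b_i=a_i+O(\eta)$ and $g_k=a_{i_k}+O(\eta)$. In particular, $1/C\le\|g_k\|\le C$ and $\|g_k-Pg_k\|\le C\eta$. Together with (9), (10) and affine independence, this gives
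$$\lambda_k\le CA_k,\qquad\|u_k\|\le C\eta\Lambda_k,\qquad\|q_k\|\le C|\xi_k|,\qquad|\xi_k|+|B_{k+1}|\le C(\|q_k\|+\eta\|u_k\|),\tag{20}$$
$$\xi_k=r\xi_{k-1}+\lambda_k\big(\Gamma_{i_k}+O(\eta)\big).\tag{21}$$

Call an index $k$ *$R$-bounded* if $r^{k-j}\|p_j\|^2\le R^2/\eta^2$ for all $j\le k$. All earlier indices are then $R$-bounded too.

**Lemma 4.** *For every $R$ there is $\kappa=\kappa(R)\in(0,1/2]$ with the following property. If the cycle lowers $f$ by at most $\kappa\eta^2$, then every $R$-bounded index $k$ satisfies*
$$|\xi_k[i_k]-A_k|\le1,\qquad|r\xi_{k-1}[i_k]-B_k|\le1,\tag{22}$$
$$\|p_k\|^2\le\Lambda_k(|\xi_k|+1),\qquad\eta^2\Lambda_k\le C\eta\|p_k\|+1,\tag{23}$$
*where $C$ does not depend on $R$. If $k\ge2$ and $W_k=2\|u_{k-1}\|^2/\Lambda_{k-1}$, then also*
$$\|u_k\|^2\ge r^2\|u_{k-1}\|^2+\lambda_k(W_k-1),\qquad\|q_k\|^2\le r^2\|q_{k-1}\|^2+\lambda_k(A_k+B_k+1-W_k).\tag{24}$$

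*Proof.* By (11), $\|x_j-z\|\le R\kappa\eta/\delta$ for $j\le k$. Hence $E:=\max_{j\le k}\|g_j-b_{i_j}\|\le CR\kappa\eta$. For small $\kappa$ we get $E\|p_j\|\le1/8$ for all $j\le k$, which gives (22). Taking the inner product of (9) with $p_k$ gives the first part of (23).

Next apply (14) with $v(x)=x+P_Vx$. By Lemma 3, $g_j^Tv(x_j)\ge f(x_j)\ge\eta^2/2$, so
$$\tfrac12\eta^2\Lambda_k\le C\eta\|p_k\|+2R^2\kappa/\delta.$$
For small $\kappa$ this gives the second part of (23).

Both $g_k-Pg_k$ and $-u_{k-1}/\Lambda_{k-1}$ lie within distance $E$ of $\bar b$. Therefore
$$-u_{k-1}^Tg_k\ge\|u_{k-1}\|^2/\Lambda_{k-1}-1/4.$$
Expanding $\|u_k\|^2=\|ru_{k-1}-\lambda_k(g_k-Pg_k)\|^2$ and using $1\le r\le2$ gives the first part of (24). Subtracting it from the identity in (11) gives the second. ∎

**Lemma 5.** *In the setting of Lemma 4, let $I=\{l+1,\dots,l'\}$, with $l\ge1$, consist of $R$-bounded indices, and suppose that $(r-1)\sum_{k\in I}|\xi_{k-1}|\le1$. Put $J=\{i_k:k\in I\}$ and $H=\max_{k\in I}A_k$. Then*
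$$|\xi_l[J]|+|\xi_{l'}[J]|\le CH.\tag{25}$$
*If $|J|<m$, then also*
$$\sum_{k\in I}\lambda_k+\sum_{k\in I}A_k\le CH.\tag{26}$$

*Proof.* We use induction on $|J|\le m$. Fix $i\in J$. The part of $I$ before the first occurrence of $i$ is empty or involves fewer pieces. By induction, its weights $\lambda_k$ sum to at most $CH$. The same holds for the part after the last occurrence of $i$. At each occurrence, $\lambda_k\le CH$ and $|\xi_k[i]|\le H+1$, by (20) and (22). Since $H\ge1$, relation (21) gives (25).

Now let $|J|<m$, and let $w\in\mathbb R^J$ list the total weight given to each piece during $I$. By (21),
$$\xi_{l'}[J]-\xi_l[J]=\Gamma_{JJ}w+O(\eta|w|)+O(1).$$
The matrix $\Gamma_{JJ}$ is invertible, so (25) gives $|w|\le CH$ for small $\eta$. The bound on $\sum_{k\in I}A_k$ then follows from (13). ∎

We first treat inelastic rebounds.

**Lemma 6.** *Let $1<\mu<2$. There are $\kappa,\eta_0>0$ and $r_0>1$ such that $\mathcal C(N,r,1)$ lowers $f$ by more than $\kappa\eta^2$ whenever*
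$$\eta\le\eta_0,\qquad1<r\le r_0,\qquad N\log r\ge3\log(1/\eta).$$

*Proof.* Suppose that the decrease is at most $\kappa\eta^2$, where $\kappa=\kappa(R)$ and $R$ is fixed in Step 3.

*Step 1: an energy inequality.* Let $k\ge2$ be $R$-bounded. If $B_k\le0$, then (10) gives
$$\lambda_k(A_k+B_k+1)=\frac{(1+\mu|B_k|)(2-(2-\mu)|B_k|)}{\|g_k\|^2}\le C-2\kappa_1A_k^2.$$
If $B_k>0$, then $\lambda_k(A_k+B_k+1)\le CA_k$ and $A_{k-1}\ge(A_k-1)/\sigma'\ge0$.

Put $\Phi_k=\|q_k\|^2+\kappa_1A_k^2$. Since $W_k\ge0$ and $\sigma'<1$, in both cases (24) yields
$$\Phi_k\le r^2\Phi_{k-1}+C_2-\kappa_2A_k^2.\tag{27}$$
By (20) and (22), there is $C_3$ with $\Phi_1\le C_3$ and $\Phi_l\le C_3(1+|\xi_l|^2)$ for $R$-bounded $l$.

Suppose that Lemma 5 applies to $\{l+1,\dots,l+\ell\}$. If all pieces occur there, then $|\xi_l|\le CH$. Otherwise $\ell\le\sum A_k\le CH$. In either case,
$$H\ge\kappa_3\min\{\ell,|\xi_l|\}.\tag{28}$$

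*Step 2: choice of constants.* Fix an integer $\ell$ with $\kappa_2\kappa_3^2\ell^2\ge C_2\ell+2$. Put
$$Q_0=C_3(1+\ell^2)+C_2\ell+1,\qquad Q=\lceil Q_0+C_2\ell+1\rceil.$$
By (23), there is $M\ge2$ such that $|\xi_l|\ge\ell$ for every $R$-bounded $l$ with $\eta^2\Lambda_l\ge M$. None of these constants depends on $R$.

Let $K$ be the first index with $\eta^2\Lambda_K\ge M$, and put $K'=K+\ell(Q+1)$. We have $\Lambda_k\ge r^{k-1}/C$, $r^N\ge\eta^{-3}$ and $r\le2$. Hence, for small $\eta$, the index $K$ exists and $2\le K<K'\le N$.

*Step 3: $\Phi_k\le Q$ and $\eta^2\Lambda_k\le2M$ for all $k\le K'$.* This holds for $k=1$. Assume it for all indices below $k$. In this step, $C_*$ denotes constants that may also depend on $\ell,Q,M$, but not on $R,\kappa,r,\eta$.

By (20) and (10), $\lambda_j\le C_*$ and $\|q_j\|\le C_*$ for all $j\le k$. Since $\eta^2\Lambda_{K-1}<M$ and $K'-K$ is fixed, we get $\eta^2\Lambda_k\le2M$ when $r_0-1$ and $\eta_0$ are small. For $j\le k$, relation (20) then gives $|\xi_j|\le C_*$ and
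$$r^{k-j}\|p_j\|^2\le\frac{\Lambda_k}{\Lambda_j}\big(C_*+C\eta^2\Lambda_j^2\big)\le C_*/\eta^2.$$
Define $R^2$ to be the last constant. Then $k$ is $R$-bounded.

Decrease $r_0$ so that $(r_0-1)\ell C_*\le1$ and $(r_0^2-1)Q\le1/\ell$. Up to index $k$, each step then increases $\Phi$ by at most $C_2+1/\ell$. Moreover, if $l\ge1$ and $l+\ell\le k$, then (27) and (28) give
$$\Phi_{l+\ell}\le\Phi_l-1\ \text{ if }|\xi_l|\ge\ell,\qquad\Phi_{l+\ell}\le Q_0\ \text{ otherwise}.\tag{29}$$
Thus $\Phi\le Q_0$ at those indices $1,1+\ell,1+2\ell,\dots$ that do not exceed $k$. It follows that $\Phi_k\le Q$.

*Step 4: contradiction.* For $K\le l\le K'$ we have $\eta^2\Lambda_l\ge M$, so $|\xi_l|\ge\ell$. Applying (29) $Q+1$ times gives $\Phi_{K'}\le-1$, which is impossible. ∎

We next treat elastic rebounds.

**Lemma 7.** *Let $\mu=2$. There are $\kappa,\eta_0>0$ and $M\ge1$ such that $\mathcal C(N,1,N)$ lowers $f$ by more than $\kappa\eta^2$ whenever $\eta\le\eta_0$ and $M\le N\eta\le4M$.*

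*Proof.* Suppose that the decrease is at most $\kappa\eta^2$, where $\kappa=\kappa(R)$ and $R$ is fixed in Step 1. The constants $C$, $C_i$ and $\kappa_i$ below do not depend on $M$.

*Step 1: all indices are $R$-bounded.* Since $\mu=2$, relation (10) gives $A_k+B_k\ge1$. Hence $\|p_k\|\ge\|p_1\|\ge N/C$.

If $k$ is $R$-bounded, then (12), (23) and $1/\eta\le N$ give $\|p_k\|^2\le CN^2+CN\|p_k\|$. So $\|p_k\|\le C_4N$, where $C_4$ does not depend on $R$. By (9) and (10), $\|p_{k+1}\|\le3\|p_k\|+C$. Choose $C_5$ so that $C_5N$ bounds both $\|p_1\|$ and $3C_4N+C$, and put $R=4MC_5$. By induction, every index is $R$-bounded, and
$$N/C\le\|p_k\|\le CN,\qquad\Lambda_k\le CN/\eta.\tag{30}$$
Because $r=1$, Lemma 5 applies to every interval in $\{2,\dots,N\}$.

*Step 2: an interval that involves at most $j<m$ pieces has length at most a constant $\ell_j$.* Take $\ell_0=0$ and use induction on $j$. Let $I$ involve exactly the set $J$, with $|J|=j$, and put $H=\max_IA_k$. By (26), $|I|\le CH$. We may therefore assume that $H$ exceeds a large constant.

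By (21), (25) and (26), $|\xi_k[J]|\le CH$ on $I$ and at the preceding index. Put $X_k=\xi_k[J]^T\Gamma_{JJ}^{-1}\xi_k[J]$. By (21) and (22),
$$X_k-X_{k-1}=\lambda_k(A_k+B_k)+O\big(\lambda_k(1+\eta H)\big).$$
For $\mu=2$, relation (10) gives $0<\lambda_k(A_k+B_k)\le CA_k$. By (26), the total variation of $X_k$ on $I$ is thus at most $C(H+\eta H^2)$. At an index with $A_k=H$, we have $X_k\ge(H-1)^2/C$. For large $H$ and small $\eta$, it follows that $|\xi_k[J]|\ge H/C$ throughout $I$.

Every block of $\ell_{j-1}+1$ consecutive indices of $I$ involves all of $J$. By (25), each such block contains an index with $A_k\ge H/C$. Since $\sum_IA_k\le CH$, the number of disjoint blocks is bounded. This proves the claim.

*Step 3: a lower bound on the weights.* Put $Y_k=1+|\xi_k|$, so that $A_k\le Y_k$. We claim that there are constants $\ell$ and $\kappa_4$ such that
$$\lambda_{l+1}+\dots+\lambda_{l+\ell}\ge\kappa_4Y_l\qquad(1\le l\le N-\ell).\tag{31}$$
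By (21), we can choose $\kappa_4$, independently of $\ell$, so that failure of (31) implies $Y_l/2\le Y_k\le2Y_l$ for $l\le k\le l+\ell$. By Step 2 and (25), every block of $\ell_{m-1}+1$ indices in this range then contains an index with $A_k\ge Y_l/C$. Now (13) gives
$$\Big\lfloor\frac{\ell}{\ell_{m-1}+1}\Big\rfloor Y_l\le CY_l,$$
which is false for large $\ell$.

*Step 4: the cycle is too long.* As long as $\|u_l\|\le\|p_1\|/2$, we have $\|q_l\|\ge\|p_1\|/2$, and so $Y_l\ge N/C$. By (31), the next $\ell$ steps then add at least $N/C$ to $\Lambda$. In view of (30), for large $M$ there is an index $K\le C/\eta$ with $\|u_K\|>\|p_1\|/2$.

Whenever $\|u_{k-1}\|>\|p_1\|/2$, relation (30) gives $W_k\ge2\kappa_5N\eta$. Take $M\ge6/\kappa_5$. By (24), $\|u_k\|$ is then nondecreasing for $k\ge K$. Put $\Psi_k=\|q_k\|^2+2\lambda_k>0$. By (24) and (12), for $k>K$,
$$\Psi_k\le\Psi_{k-1}+(6-W_k)\lambda_k\le\Psi_{k-1}-\kappa_5N\eta\lambda_k.$$
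By (20), $\Psi_l\le CY_l^2$. Hence (31) shows that every $\ell$ steps after $K$ reduce $\sqrt\Psi$ by at least $N\eta/C$. Since $\sqrt{\Psi_K}\le CN$, at most $C/\eta$ steps can follow $K$. Thus $N\eta\le C$, which is a contradiction for large $M$. ∎

**Theorem 3.** *Let Assumption 2 hold, let $0<c\le1/2$, and let $f_0$ be small enough. Algorithm 1 with $\mu=1/(1-c)$ satisfies (5), and as $\varepsilon\to0$,*
$$T(\varepsilon)=\begin{cases}O\big(\log^2(1/\varepsilon)\log\log(1/\varepsilon)\big),&c<1/2,\\[2pt] O(\varepsilon^{-1/2}),&c=1/2.\end{cases}$$

*Proof.* Take $\kappa\le1/2$ and $\eta_0$ from Lemma 6 or Lemma 7, and let $f_0\le\min\{1,\eta_0^2\}$. Take $M$ from Lemma 7 if $\mu=2$, and put $M=1$ otherwise.

We claim that there is $t_0$ with the following property. If a round of stage $t\ge t_0$ starts at a value $F\ge4M^24^{-t}$, then it lowers $f$ by at least $\kappa F/4$. Suppose that it does not. Then each of its cycles starts with $\sqrt F/2\le\eta\le\sqrt F$.

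- If $\mu<2$, then $\eta\ge2^{-t}$. For large $t$, the second cycle has $r\le r_0$ and $N\log r\ge t\omega_t\log2\ge3\log(1/\eta)$. So Lemma 6 applies.
- If $\mu=2$, let $j$ be the least integer with $2^j\sqrt F\ge2M$. Then $1\le j\le t$, and the cycle $\mathcal C(2^j,1,2^j)$ has $M\le N\eta\le4M$. So Lemma 7 applies.

In either case one cycle lowers $f$ by more than $\kappa\eta^2\ge\kappa F/4$. This contradiction proves the claim.

The last round of stage $t$ lowers $f$ by less than $4^{-t}$. By the claim, each stage $t\ge t_0$ therefore ends with $f\le C4^{-t}$, and stage $t+1$ has at most $4C+1$ rounds. Each stage $t\le t_0$ has at most $4^tf_0+1$ rounds. The number of rounds per stage is thus bounded, uniformly over starting points and WWP steps.

A round of stage $t$ takes $O(t\log(t+2))$ iterations if $\mu<2$, and $O(2^t)$ iterations if $\mu=2$. Summing up to the first $t$ with $C4^{-t}\le\varepsilon$ proves the theorem. ∎

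## 6. Concluding Remarks

The results concern two-term directions (2), in which the coefficient of $g_k$ is fixed and so gives $c$ its meaning. They do not cover three-term or preconditioned directions. The bounds count line searches rather than function evaluations, so they are not directly comparable with the oracle bounds in [15, 16]. For $c<1/2$, the exact power of the logarithm remains open. The schedule in Algorithm 1 was chosen for the proofs, and we have not tested it numerically.
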